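\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Adv}{\chi_{\le k}}
\newcommand{\SWAP}{\mathrm{SWAP}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\poly}{poly}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\emptyset}{\varnothing}

\title{Low-Degree Hardness of State $2$-Designs via a One-Copy Variance Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Gong, Haferkamp and Quek brought the low-degree method to quantum learning. Their main theorem says that low-degree polynomials in the readouts of non-adaptive single-copy measurements cannot tell an approximate state $2$-design from the maximally mixed state. We give a short proof, consisting of a variance bound for one copy and the Gram--Schmidt process. It also shows that the statement needs a correction when ancillas are present.
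\begin{itemize}[leftmargin=*]
\item Without ancillas, we obtain the theorem as stated, with a better bound.
\item With polynomially many ancillas, the same argument shows that the low-degree advantage vanishes for all but a vanishing fraction of the states. Hence no low-degree polynomial weakly separates the two hypotheses. The original argument is limited to about $n/11$ ancillas.
\item The exceptional states are unavoidable: read literally, the original statement is false with one ancilla at degree $4$. We prove the literal statement, with ancillas, up to degree $3$, and at higher degrees under inverse-polynomial readout noise or a moment bound.
\end{itemize}
\end{abstract}

\section{Introduction}

How random must an ensemble of quantum states be before efficient algorithms fail to detect it? Suppose we receive $m=\poly(n)$ copies of an $n$-qubit state $\rho$, which is either maximally mixed (the null hypothesis) or drawn once from an ensemble $\cE$ (the alternative). We measure the copies one at a time and must decide between the hypotheses from the classical readouts.

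\paragraph{Designs and low-degree hardness.}
Chen, Gong, Haferkamp and Quek~\cite{CGHQ} model the classical post-processing by a polynomial of degree $k$ in the readout bits. The \emph{advantage} is the largest gap between the two means of such a polynomial, measured in units of its standard deviation under the null. The problem is \emph{degree-$k$ hard} if the advantage is $o(1)$. Their main theorem~\cite[Theorems 1.1 and 6.7]{CGHQ} is the following assertion.
\begin{quote}
$(\star)$ If $\cE$ is a $2^{-\tilde\Omega(k\log n)}$-approximate state $2$-design, then the problem is degree-$k$ hard for every non-adaptive sequence of projective measurements, each acting on one copy and $n'$ ancilla qubits.
\end{quote}
Their proof takes $0\le n'\le (n-\tilde\Omega(k\log n))/11$, so in particular $k\log n\lesssim n$. It shows that every $k$-qubit marginal of the rotated copies is close in trace distance to its null counterpart. To handle ancillas, it expands each measurement unitary into $2^{3n'}$ tensor products. We ask:
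\begin{center}
\emph{Can low-degree hardness be read off directly from the second moment of the ensemble?}
\end{center}

\subsection{Our contributions}

\paragraph{A direct proof.}
It can, by an argument that never looks at how a measurement is implemented.

\begin{theorem}[Informal, see Theorem~\ref{thm:main}]\label{thm:informal}
Let $\cE$ be a $2^{-Ck\log n}$-approximate state $2$-design, where $C$ is a large enough constant and $Ck\log n\le n$. Fix $\poly(n)$ non-adaptive single-copy measurements, each with at most $\poly(n)$ ancillas.
\begin{itemize}[leftmargin=*,itemsep=0pt]
\item Without ancillas, the problem is degree-$k$ hard.
\item With ancillas, it is degree-$k$ hard once an $o(1)$ fraction of $\cE$ is removed. Even with nothing removed, no degree-$k$ polynomial weakly separates the hypotheses.
\end{itemize}
\end{theorem}

\noindent The theorem holds for every POVM with $\poly(n)$-bit readouts. The extension to general POVMs was left open in~\cite[Section 5]{CGHQ}.

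\paragraph{A necessary correction.}
The second item does not have literally the conclusion of $(\star)$. No proof can have that conclusion in this generality.

\begin{theorem}[Informal, see Propositions~\ref{prop:counter} and~\ref{prop:literal}]
Statement $(\star)$ is false for $k\ge4$, even for an exact $2$-design and one ancilla. It is true, with $\poly(n)$ ancillas, if $k\le3$, or if $\cE$ is also an approximate $(k-1)$-design, or if the readout bits suffer noise of rate $1/\poly(n)$.
\end{theorem}

\noindent The failure comes from exponentially rare states and does not give an efficient test. The qualitative message of~\cite{CGHQ} therefore stands. We do not treat the other results of that paper, such as those on adaptivity and quantum planted biclique.

\subsection*{Roadmap}
Section~\ref{sec:prelim} fixes definitions. Sections~\ref{sec:related}--\ref{sec:outlook} discuss earlier work, the idea of the proof, and open questions. Section~\ref{sec:main} contains the whole proof of Theorem~\ref{thm:informal}. Section~\ref{sec:literal} examines the literal statement with ancillas. Appendix~\ref{app:local} recovers the local indistinguishability property of~\cite{CGHQ}, which our proof does not need.

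\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.} We write $d=2^n$ and take logarithms in base $2$. An expectation without a subscript is over $\rho\sim\cE$.

\subsection{Quantum information basics}

\paragraph{Measurements.}
Copy $i\in[m]$ is measured with a POVM $\{F^{(i)}_s\}_{s\in\{0,1\}^\ell}$ fixed in advance. Thus $F^{(i)}_s\succeq0$, $\sum_sF^{(i)}_s=I$, and outcome $s$ has probability $\tr(F^{(i)}_s\rho)$. There are $N=m\ell$ readout bits in total. Measuring $\rho$ and $n'$ ancillas in a basis $\{U\ket s\}$ is the special case
\[
\ell=n+n',\qquad F_s=(I\otimes\bra{0^{n'}})\,U\ket s\bra sU^\dagger\,(I\otimes\ket{0^{n'}}).
\]
Let $D_\rho$ be the joint law of the readouts given $\rho$, which is a product over copies. Put $D_\emptyset=D_{I/d}$ and $D_\cE=\E D_\rho$. Under the null, readout $i$ has law $q_i(s)=\tr(F^{(i)}_s)/d$. This is uniform when $n'=0$. If $q_i(s)=0$ then $F^{(i)}_s=0$, so outcomes of null probability zero never occur and we ignore them.

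\paragraph{State designs.}
As in~\cite[Definition 2.3]{CGHQ}, an ensemble of pure states is an \emph{$\epsilon$-approximate $t$-design} if
$(1-\epsilon)\E\rho^{\otimes t}\preceq H_t\preceq(1+\epsilon)\E\rho^{\otimes t}$.
Here $H_t$ is the projector onto the symmetric subspace divided by its dimension $\binom{d+t-1}{t}$. In particular $H_2=(I+\SWAP)/(d(d+1))$. We always assume $\epsilon\le1/2$. For $t=2$, taking diagonal entries shows that in every orthonormal basis
\begin{equation}\label{eq:design}
\E[\rho_{xx}\rho_{yy}]=(1+\theta_{xy})\,\frac{1+\mathbf 1[x=y]}{d(d+1)},\qquad |\theta_{xy}|\le2\epsilon .
\end{equation}

\subsection{Low-degree advantage}

For a law $D$ on the readouts, the \emph{degree-$k$ advantage} is
\[
\Adv(D)=\sup\bigl\{|\E_Df-\E_{D_\emptyset}f|:\ \deg f\le k,\ \Var_{D_\emptyset}f\le1\bigr\}.
\]
Degree-$k$ hardness means $\Adv(D_\cE)=o(1)$. By the triangle inequality, $\Adv(D_\cE)\le\E\Adv(D_\rho)$. If the constant $1$ and functions $h_T$ form an orthonormal basis of the polynomials of degree at most $k$ in $L^2(D_\emptyset)$, then Cauchy--Schwarz gives
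\begin{equation}\label{eq:parseval}
\Adv(D)^2=\sum_T(\E_Dh_T)^2 .
\end{equation}
Write $\sigma_\emptyset(f)$ and $\sigma_\cE(f)$ for the standard deviations of $f$ under $D_\emptyset$ and $D_\cE$. We say that $f$ \emph{weakly separates} the hypotheses if the gap between its two means is nonzero and $\Omega(\sigma_\emptyset(f)+\sigma_\cE(f))$. This is the usual notion of success for a polynomial test~\cite[Definition 3.4]{Wein}. Vanishing advantage rules it out.

\section{Discussion and related work}\label{sec:related}

\paragraph{The quantum low-degree framework.}
The model and the connection between $2$-designs and low-degree hardness are due to~\cite{CGHQ}, and theirs is the only earlier argument for $(\star)$ that we know. Niroula et al.~\cite{Niroula} follow the same route through local indistinguishability to study classical shadows from local measurements.

\paragraph{Quantum statistical queries.}
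It is well known that the expectation value of a bounded observable has small variance over a $2$-design. This fact underlies the quantum statistical query lower bounds of Arunachalam, Havl\'i\v cek and Schatzki~\cite{AHS}; see also Nietner~\cite{Nietner}. Lemma~\ref{lem:one} is that calculation, combined with Kadison's inequality~\cite{Kadison} to allow unbounded statistics. In~\cite[Section 3.4]{CGHQ}, $2$-designs are described as playing different roles in the two models. In our proof they play the same role.

\paragraph{Classical low-degree method.}
Expanding in a product basis of orthogonal polynomials is standard~\cite[Section 8.1]{Wein}. Brennan, Bresler, Hopkins, Li and Schramm~\cite{BBHLS} use the resulting factorization over samples to compare low-degree tests with statistical queries. It is also known that rare events can inflate the advantage, and that removing them still rules out separation~\cite[Proposition 6.2]{BEH},~\cite[Lemma 7.3]{CGHWZ}. The passage from (b) to (c) in Theorem~\ref{thm:main} is a quantitative form of that argument. The design in our counterexample is due to Nakata and Murao~\cite{NM}.

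\section{Overview of techniques}\label{sec:overview}

\paragraph{Without ancillas.}
The null is uniform, so the functions $h_T$ in~\eqref{eq:parseval} are parities. Given $\rho$, the copies are independent, and the mean of a parity is a product of one-copy means. Each factor lies in $[-1,1]$, so we keep one nontrivial factor and drop the others. The square of the remaining factor is quadratic in $\rho$, which is why a $2$-design suffices. Its expectation is $O(\epsilon+2^{-n})$, and there are at most $N^k$ parities.

\paragraph{With ancillas.}
We orthonormalize the parities on each copy and repeat the argument. The only change is that a factor may now exceed $1$. The same variance bound shows that this happens only for rare $\rho$. We need no reduced density matrices, no trace-distance estimates, and no decomposition of unitaries.

\section{Outlook}\label{sec:outlook}

\paragraph{The order of the design.}
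For the literal statement with ancillas at degree $k\ge4$, order $2$ is too small and order $k-1$ is enough. We have not tried to determine the least sufficient order.

\paragraph{Adaptivity.}
Our proof uses that $D_\rho$ is a product measure. It would be useful to have a comparably direct treatment of restricted forms of adaptivity.

\section{Low-degree hardness for non-adaptive measurements}\label{sec:main}

From now on $\cE$ is an $\epsilon$-approximate state $2$-design, $k\ge1$, and
\[
\delta=2\epsilon+\frac1{d+1},\qquad \eta=N^k\delta .
\]
If $N\le n^a$, $\epsilon\le2^{-(a+1)k\log n}$ and $(a+1)k\log n\le n$, then $\eta\le3n^{-k}$. So $\eta=o(1)$ in the regime of $(\star)$ and of Theorem~\ref{thm:informal}.

\subsection{Warm-up: one copy}

\begin{lemma}[One-copy variance bound]\label{lem:one}
Let $\{F_s\}$ be a POVM with null law $q(s)=\tr(F_s)/d$. Let $h$ be a real function with $\E_qh=0$ and $\E_qh^2\le1$. Put $A=\sum_sh(s)F_s$, so that $\tr(A\rho)$ is the mean of $h$ when $\rho$ is measured. Then
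\[
\tr(A^2)\le d\qquad\text{and}\qquad\E\bigl[\tr(A\rho)^2\bigr]\le\delta .
\]
\end{lemma}

\begin{proof}
We have $\tr A=d\,\E_qh=0$. Also
\[
0\preceq\sum_s\bigl(h(s)I-A\bigr)F_s\bigl(h(s)I-A\bigr)=\sum_sh(s)^2F_s-A^2,
\]
and taking traces gives $\tr(A^2)\le d$. The eigenvalues $a_x$ of $A$ therefore satisfy $\sum a_x=0$, $\sum a_x^2\le d$ and $\sum|a_x|\le d$. By~\eqref{eq:design} in the eigenbasis of $A$,
\[
\E\bigl[\tr(A\rho)^2\bigr]=\sum_{x,y}a_xa_y\,\E[\rho_{xx}\rho_{yy}]
\le\frac{(\sum a_x)^2+\sum a_x^2}{d(d+1)}+2\epsilon\,\frac{(\sum|a_x|)^2+\sum a_x^2}{d(d+1)}\le\delta .\qedhere
\]
\end{proof}

\subsection{From one copy to many}

\begin{theorem}[Low-degree hardness from a $2$-design]\label{thm:main}
Fix any non-adaptive single-copy POVMs with $N$ readout bits in total.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $D_\emptyset$ is uniform, as it is without ancillas, then $\Adv(D_\cE)^2\le\E\bigl[\Adv(D_\rho)^2\bigr]\le\eta$.
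\item In general, $\E\min\{1,\Adv(D_\rho)^2\}\le\eta$.
\item In general, if $\eta\le1/4$, every polynomial $f$ of degree at most $k$ satisfies
\[
|\E_{D_\cE}f-\E_{D_\emptyset}f|\le2\sqrt\eta\,\bigl(\sigma_\emptyset(f)+\sigma_\cE(f)\bigr).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For each copy $i$, list the parities $(-1)^{\sum_{j\in S}s_j}$ with $S\subseteq[\ell]$ and $|S|\le k$ in order of size. Apply Gram--Schmidt in $L^2(q_i)$, discarding any parity that lies in the span of earlier ones. This gives orthonormal functions $h_{i,S}$ of degree at most $|S|$, with $h_{i,\emptyset}=1$. Each parity of size $r$ is a combination of those with $|S|\le r$. Since $D_\emptyset$ is a product measure, the products
\[
h_T=\prod_ih_{i,T_i},\qquad T=(T_1,\dots,T_m),\quad\sum_i|T_i|\le k,
\]
form an orthonormal basis of the polynomials of degree at most $k$. Below, $T$ ranges over the nonconstant ones. Each is indexed by a nonempty set of at most $k$ of the $N$ bits, so there are at most $N^k$.

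Let $c_{i,S}(\rho)$ be the mean of $h_{i,S}$ when $\rho$ is measured. The copies are independent given $\rho$, so~\eqref{eq:parseval} reads
\begin{equation}\label{eq:product}
\Adv(D_\rho)^2=\sum_T\ \prod_{i:\,T_i\ne\emptyset}c_{i,T_i}(\rho)^2 .
\end{equation}
Let $Z(\rho)$ be the same sum with only the first factor of each product kept. By Lemma~\ref{lem:one}, $\E Z\le N^k\delta=\eta$.

If $|c_{i,S}(\rho)|\le1$ for all $i$ and $S$, then $\Adv(D_\rho)^2\le Z(\rho)$. When $D_\emptyset$ is uniform this holds for every $\rho$, because the $h_{i,S}$ are the parities themselves. This proves (a).

If instead some $|c_{i,S}(\rho)|>1$, then $Z(\rho)>1$, because $c_{i,S}(\rho)^2$ is itself a term of $Z(\rho)$. In both cases $\min\{1,\Adv(D_\rho)^2\}\le Z(\rho)$. This proves (b).

For (c), put $g(\rho)=\E_{D_\rho}f-\E_{D_\emptyset}f$ and $\Delta=\E g$. The law of total variance gives $\E g^2\le\sigma_\cE(f)^2+\Delta^2$. By (b), the event $B=\{\Adv(D_\rho)>1\}$ has probability at most $\eta$. Outside $B$ we have $|g|\le\sigma_\emptyset(f)\min\{1,\Adv(D_\rho)\}$. So Cauchy--Schwarz gives
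\[
|\Delta|\le\E\bigl[|g|\mathbf 1_{B^c}\bigr]+\E\bigl[|g|\mathbf 1_B\bigr]\le\sqrt\eta\,\sigma_\emptyset(f)+\sqrt\eta\,\bigl(\sigma_\cE(f)+|\Delta|\bigr).
\]
Rearranging with $\sqrt\eta\le1/2$ proves (c).
\end{proof}

\noindent For $\eta<1$, part (b) and Markov's inequality show that the states with $\Adv(D_\rho)>\eta^{1/3}$ have total probability at most $\eta^{1/3}$. Removing them leaves an ensemble with advantage at most $\eta^{1/3}$. (The set removed depends on the measurements.) Together with (a) and (c), this gives Theorem~\ref{thm:informal}.

\section{The literal statement with ancillas}\label{sec:literal}

\subsection{A no-go result at degree four}

Let $\cE_0$ be the following ensemble from~\cite{NM}. With probability $1/(d+1)$, output a uniformly random computational basis state. Otherwise output $d^{-1/2}\sum_xe^{\mathrm i\varphi_x}\ket x$ with independent uniform phases $\varphi_x$. With $\Pi=\sum_x\ket{xx}\bra{xx}$, its second moment is
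\[
\frac1{d+1}\cdot\frac{\Pi}{d}+\frac d{d+1}\cdot\frac{I+\SWAP-\Pi}{d^2}=H_2,
\]
so $\cE_0$ is an exact $2$-design.

\begin{proposition}[One ancilla can make the advantage large]\label{prop:counter}
For $m\ge k\ge4$, there is a projective measurement with one ancilla which, applied to every copy, gives
\[
\Adv(D_{\cE_0})\ge(1-o(1))\,d^{\,k/2-2}.
\]
\end{proposition}

\begin{proof}
Apply the unitary that flips the ancilla controlled on the system being $\ket{0^n}$, then measure all qubits in the computational basis. Let $b_i$ be the ancilla bit of copy $i$, and let $f=b_1\cdots b_k$. Under the null, $f$ is Bernoulli with mean $d^{-k}$, so $\sigma_\emptyset(f)\le d^{-k/2}$. Under the alternative, the state is $\ket{0^n}$ with probability $1/(d(d+1))$, and then $f=1$. Hence
\[
\Adv(D_{\cE_0})\ge d^{k/2}\Bigl(\frac1{d(d+1)}-d^{-k}\Bigr).\qedhere
\]
\end{proof}

\noindent Adding idle ancillas changes nothing, so $(\star)$ fails for every $n'\ge1$. The gap in the original argument is at the end of~\cite[Appendix B.3]{CGHQ}. There the orthonormal basis functions of a non-uniform null are estimated as though they were bounded by $1$. In the example, the standardized bit $b_i$ takes the value $\sqrt{d-1}$.

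\begin{remark}
The restriction $k=O(n/\log n)$, shared by Theorem~\ref{thm:informal} and the proof in~\cite{CGHQ}, is needed for degree-$k$ hardness even without ancillas. Measure $m=n^2$ copies from $\cE_0$ in the computational basis. For even $k$, the parity of the first bits of any $k$ copies has mean $1/(d+1)$. If also $2n/\log n\le k\le n$, then $\Adv(D_{\cE_0})^2\ge\binom mk/(d+1)^2\ge n^k/(d+1)^2\ge1-o(1)$.
\end{remark}

\subsection{Conditions under which no states need be removed}

\begin{proposition}[The literal statement for general POVMs]\label{prop:literal}
In the setting of Theorem~\ref{thm:main}, the following hold.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Let $\kappa=\max_\phi\E\bigl[(d\bra\phi\rho\ket\phi)^{k-1}\bigr]$, over unit vectors $\phi$. Then $\Adv(D_\cE)^2\le\kappa\eta$. Moreover $\kappa\le4$ if $k\le3$, and $\kappa\le2(k-1)!$ if $\cE$ is a $\frac12$-approximate $(k-1)$-design.
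\item If each readout bit is flipped independently with probability $\gamma\in(0,1/2]$, then the noisy readouts satisfy $\Adv(D_\cE)^2\le(1+N/\gamma)^k\eta$.
\end{enumerate}
\end{proposition}

\noindent In the two cases of (a), and in (b) with $\gamma\ge1/\poly(n)$, the loss is a factor $2^{O(k\log n)}$. It is absorbed by enlarging the constant $C$ in Theorem~\ref{thm:informal}.

\begin{proof}
(a) Averaging over $\phi$ in an orthonormal basis and using Jensen's inequality gives $\kappa\ge1$. Write a nontrivial factor in~\eqref{eq:product} as $c=\tr(A\rho)$, with $A$ from Lemma~\ref{lem:one}. In the eigenbasis of $A$,
\[
c^2\le\tr(A^2\rho)=\sum_x\frac{a_x^2}{d}\cdot d\rho_{xx},\qquad\sum_x\frac{a_x^2}d\le1 .
\]
By convexity, $\E c^{2(k-1)}\le\kappa$. For a product of $r\le k$ such factors, Cauchy--Schwarz and H\"older give
\[
\bigl(\E[c_1\cdots c_r]\bigr)^2\le\E[c_1^2]\;\E[c_2^2\cdots c_r^2]\le\delta\kappa .
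\]
Summing over $T$ in~\eqref{eq:parseval} proves the bound. By~\eqref{eq:design}, $\E[(d\bra\phi\rho\ket\phi)^2]\le4$, which handles $k\le3$. For a $\frac12$-approximate $(k-1)$-design, $\kappa\le2d^{k-1}/\binom{d+k-2}{k-1}\le2(k-1)!$.

(b) A noisy POVM is again a POVM, so Theorem~\ref{thm:main} applies. Condition on the noiseless readouts $y$. The noisy bits are then independent, and after standardization each is bounded by $\gamma^{-1/2}$. Expand a polynomial $f$ of degree at most $k$ in the orthonormal basis of products of standardized bits. By Cauchy--Schwarz,
\[
\max f^2\le\sum_{j\le k}\binom Nj\gamma^{-j}\;\E_{\rm noise}[f^2\mid y]\le K\,\E_{\rm noise}[f^2\mid y],\qquad K=(1+N/\gamma)^k.
\]
Averaging over $y$ under the null gives $\max f^2\le K\,\E_{D_\emptyset}f^2$. Applied to centered $f$, this shows $\Adv(D_\rho)^2\le K$ for every $\rho$. Hence $\Adv(D_\rho)^2\le K\min\{1,\Adv(D_\rho)^2\}$, and Theorem~\ref{thm:main}(b) finishes the proof.
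\end{proof}

\appendix

\section{Local indistinguishability with any number of ancillas}\label{app:local}

The proof of~\cite[Theorem 6.7]{CGHQ} is devoted to showing that $k$-qubit marginals of the rotated copies are $2^{-\tilde\Omega(k\log n)}$-close under the two hypotheses. Proposition~\ref{prop:counter} does not affect this property. It too follows from Lemma~\ref{lem:one}, with no dependence on $n'$.

\begin{proposition}
Fix unitaries $U_1,\dots,U_m$ on $n+n'$ qubits and a set $T$ of at most $k$ of the $m(n+n')$ qubits. Let $\omega(\rho)$ be the marginal on $T$ of $\bigotimes_iU_i(\rho\otimes\ket{0^{n'}}\bra{0^{n'}})U_i^\dagger$. Then
\[
\E\,\|\omega(\rho)-\omega(I/d)\|_1\le k\,2^k\sqrt\delta .
\]
\end{proposition}

\begin{proof}
Put $X=\omega(\rho)-\omega(I/d)$ and let $W$ be a Pauli string on $T$. Then $\tr(W\omega(\rho))$ is a product of at most $k$ numbers $w_i(\rho)\in[-1,1]$, each the mean of a $\pm1$-valued measurement on one copy. Hence $|\tr(WX)|\le\sum_i|w_i(\rho)-w_i(I/d)|$. Applying Lemma~\ref{lem:one} to each centered outcome gives $\E[\tr(WX)^2]\le k^2\delta$. Finally,
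\[
\|X\|_1^2\le2^{|T|}\tr(X^2)=\sum_W\tr(WX)^2,
\]
and there are at most $4^k$ strings $W$.
\end{proof}

\end{document}
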